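# A short proof of Dossal's characterization of exact recovery by ℓ₁ minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dossal proved that, for a matrix in general position, the vectors recovered by ℓ₁ minimization form the closure of the set defined by Fuchs' condition. We give a short proof of this theorem, including its local form for arbitrary matrices. For generic measurements, a one-variable computation shows that the minimizer itself satisfies Fuchs' condition, and a convergent subsequence handles the other measurements. Neither a penalized problem nor a duality or separation theorem is used. The Lipschitz dependence of the minimizer on the measurements follows in a few lines.

**Résumé**

**Une preuve courte de la caractérisation de Dossal des vecteurs identifiables.** *Dossal a montré que, pour une matrice en position générale, les vecteurs retrouvés par minimisation ℓ₁ forment l'adhérence de l'ensemble défini par la condition de Fuchs. Nous en donnons une preuve courte, qui couvre aussi la forme locale du théorème. Elle repose sur un calcul à une variable pour des mesures génériques, suivi d'un passage à la limite, sans pénalisation ni théorème de dualité. Le caractère lipschitzien du minimiseur en découle.*

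## 1. Introduction

Let $A$ be a real $n\times N$ matrix with columns $a_1,\dots,a_N$. For $y\in\operatorname{Im}(A)$, the problem

$$\min_{x\in\mathbb R^N}\|x\|_1\quad\text{subject to}\quad Ax=y \qquad\qquad P_1(y)$$

has at least one solution, by compactness. We call $x^0$ *identifiable* when $x^0$ is the only solution of $P_1(Ax^0)$.

Write $I(x)$ for the support of $x$, $A_I$ for the submatrix with columns $(a_i)_{i\in I}$, and $V_I$ for the span of these columns. If $K\subset I(x)$ and $A_K$ is injective, set

$$d_K(x)=A_K(A_K^tA_K)^{-1}\operatorname{sign}(x_K),\qquad\text{so that}\quad\langle a_k,d_K(x)\rangle=\operatorname{sign}(x_k)\ \text{ for } k\in K,$$

with $d_\emptyset(x)=0$. Fuchs [6] showed that all elements of

$$\mathcal F=\bigl\{x:\ \text{for } I=I(x),\ A_I\text{ is injective and }|\langle a_j,d_I(x)\rangle|<1\text{ for all }j\notin I\bigr\}$$

are identifiable. Dossal [3] extended this to the closure $\overline{\mathcal F}$ and proved the converse under either local uniqueness or general position. His proof rests on six lemmas. It lets the penalty of the Lasso tend to zero to produce a dual vector $d$, and then distinguishes two cases according to the rank of the columns with $|\langle a_j,d\rangle|=1$. One of these cases needs a second Lasso limit.

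A related characterization, obtained by convex duality, allows any vector $d$ with $A_I^td=\operatorname{sign}(x_I)$ in place of $d_I(x)$; see [10, 8, 13] and the short proof in [7]. It suggests another route to Dossal's theorem: take the dual solution of minimal norm, as in [4], enlarge the support to the saturated indices, and prove that the corresponding columns are independent, as in [11] under general position. Both routes must first establish that a dual solution exists at the given measurements, and then analyze its saturated constraints.

This note removes both steps. We move the measurements slightly, so that the active columns of any minimizer span $\operatorname{Im}(A)$. The vector $d$ is then determined by linear equations, and each inequality in the definition of $\mathcal F$ can be checked along a single line.

The ingredients are classical. Perturbing the right-hand side of a linear program to remove degeneracy goes back to Charnes [2], and Forsgren and Wright [5] use this device to derive optimality conditions without Farkas' lemma. The computation in Lemma 3.1 is the reduced-cost test of the simplex method [1, Exercise 3.6]. The necessity of Fuchs' condition for square invertible $A_I$ appears in [9, Corollary 6], and a Lasso version in [13, Corollary 1], both deduced from the dual characterization. The affine relation that contradicts general position is the one used in [3, 11]. Our contribution is to observe that this nondegenerate case already yields the whole theorem, including uniqueness under general position.

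Throughout, $(e_i)$ is the canonical basis of $\mathbb R^N$, $M^+$ is the pseudoinverse of a matrix $M$, and neighborhoods of measurements are taken in $\operatorname{Im}(A)$. We use the notion of general position from [3].

**Definition 1.1** *The matrix $A$ satisfies (GP) if, for every $S\in\{-1,1\}^N$ and every affine subspace $H\subset\mathbb R^n$ of dimension $k<n$, at most $k+1$ indices $i$ satisfy $S_ia_i\in H$.*

## 2. Contributions

We give self-contained proofs of the three theorems of [3], with the same numbering. The first two form the characterization.

**Theorem 2.1** *Every element of $\overline{\mathcal F}$ is identifiable.*

**Theorem 2.2**

*(i) Let $x^0$ be identifiable, and assume that $P_1(y)$ has a single solution for each $y$ near $Ax^0$. Then $x^0\in\overline{\mathcal F}$.*

*(ii) Under (GP), each problem $P_1(y)$ with $y\in\operatorname{Im}(A)$ has a single solution, and the set of identifiable vectors equals $\overline{\mathcal F}$.*

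**Theorem 2.3** *Assume that $P_1(y)$ has a single solution $\phi(y)$ for each $y\in\operatorname{Im}(A)$. Then $\phi$ is Lipschitz on $\operatorname{Im}(A)$.*

Unlike the dual characterization, Theorem 2.2 needs some assumption beyond identifiability. Take $a_1=(1,0)^t$ and $a_2=a_3=(1,1)^t$. The solutions of $Az=a_1$ are the vectors $(1,t,-t)$, so $e_1$ is identifiable. However $\mathcal F=\{0\}$, because each nonempty support with independent columns omits some $j\in\{2,3\}$ with $|\langle a_j,d_I(x)\rangle|=1$.

## 3. Preliminary Lemma

**Lemma 3.1** *Let $x$ be a solution of $P_1(y)$ with $V_{I(x)}=\operatorname{Im}(A)$. If $x$ is the only solution, or if $A$ satisfies (GP), then $x\in\mathcal F$.*

*Proof:* Put $s=\operatorname{sign}(x)$ and choose $K\subset I(x)$ such that $(a_k)_{k\in K}$ is a basis of $\operatorname{Im}(A)$. Fix $j\notin K$, write $a_j=\sum_{k\in K}c_ka_k$, and set

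$$\alpha=\langle a_j,d_K(x)\rangle=\sum_{k\in K}c_ks_k,\qquad h=e_j-\sum_{k\in K}c_ke_k\in\operatorname{Ker}(A)\setminus\{0\}.$$

For small $|t|$, the coordinates of $x+th$ indexed by $K$ keep their signs, so

$$0\leqslant\|x+th\|_1-\|x\|_1=|x_j+t|-|x_j|-\alpha t.\tag{1}$$

Taking $t$ of both signs gives $\alpha=s_j$ if $x_j\ne0$, and $|\alpha|\leqslant1$ if $x_j=0$.

Suppose that $|\alpha|=1$. Then both alternatives in the hypothesis fail:

- We have $x_j=\alpha|x_j|$, so the right-hand side of (1) vanishes for $t=\varepsilon\alpha$ with $\varepsilon>0$ small. Hence $x+\varepsilon\alpha h$ is a second solution.
- We have $\alpha a_j=\sum_{k\in K}(\alpha c_ks_k)\,s_ka_k$, and the coefficients in parentheses sum to $\alpha^2=1$. The affine hull of $(s_ka_k)_{k\in K}$, of dimension $|K|-1<n$, therefore contains signed columns with $|K|+1$ distinct indices. This violates (GP).

Thus $|\alpha|<1$, which forces $x_j=0$. As this holds for every $j\notin K$, we obtain $I(x)=K$ and $x\in\mathcal F$. ■

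## 4. Proofs

### 4.1. *Proof of Theorem 2.1*

This is the usual certificate argument [6, 12], with the certificate taken from a nearby vector. Given $x^0\in\overline{\mathcal F}$, pick $x\in\mathcal F$ so close to $x^0$ that $\operatorname{sign}(x_i)=\operatorname{sign}(x_i^0)$ whenever $x^0_i\neq0$. Let $I=I(x)$ and $\eta=A^td_I(x)$. Then $\eta_I=\operatorname{sign}(x_I)$ and $|\eta_j|<1$ for $j\notin I$. If $Az=Ax^0$, then

$$\|z\|_1\geqslant\langle\eta,z\rangle=\langle\eta,x^0\rangle=\|x^0\|_1 .$$

Equality requires $z$ to vanish outside $I$. Since $x^0$ also vanishes there and $A_I$ is injective, it requires $z=x^0$. ■

### 4.2. *Proof of Theorem 2.2*

Let $y^0\in\operatorname{Im}(A)$, and assume either that $P_1(y)$ has a single solution for each $y$ near $y^0$, or that (GP) holds.

A finite union of proper subspaces of $\operatorname{Im}(A)$ has empty interior in $\operatorname{Im}(A)$. So there is a sequence $y^m\to y^0$ in $\operatorname{Im}(A)$ that avoids every $V_I$ different from $\operatorname{Im}(A)$. Let $x^m$ be any solution of $P_1(y^m)$. Since $y^m\in V_{I(x^m)}$, this subspace equals $\operatorname{Im}(A)$, and Lemma 3.1 gives $x^m\in\mathcal F$ for all large $m$.

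The sequence $(x^m)$ is bounded, because $\|x^m\|_1\leqslant\|A^+y^m\|_1$. A subsequence therefore converges to some $x^*\in\overline{\mathcal F}$, and $Ax^*=y^0$. By Theorem 2.1, $x^*$ is the only solution of $P_1(y^0)$.

In particular, any identifiable $x^0$ with $Ax^0=y^0$ equals $x^*$ and lies in $\overline{\mathcal F}$, which proves (i). Under (GP) the argument applies to every $y^0\in\operatorname{Im}(A)$, so all solutions are unique and all identifiable vectors lie in $\overline{\mathcal F}$. Theorem 2.1 gives the reverse inclusion, which proves (ii). ■

### 4.3. *Proof of Theorem 2.3*

Whether $x$ belongs to $\mathcal F$ depends only on $\operatorname{sign}(x)$. Hence $\overline{\mathcal F}$ is the union of the finitely many closed convex cones

$$C_s=\Bigl\{\sum_{i\in I(s)}\lambda_is_ie_i:\ \lambda_i\geqslant0\Bigr\},\qquad s\in\mathcal F\cap\{-1,0,1\}^N.$$

Each image $AC_s$ is convex, and it is closed because $A_{I(s)}$ is injective. These images cover $\operatorname{Im}(A)$ by Theorem 2.2(i). For $y\in AC_s$, Theorem 2.1 shows that $\phi(y)$ is $A_{I(s)}^+y$ extended by zeros. Thus $\phi$ is $L$-Lipschitz on each $AC_s$ for the Euclidean norms, where $L=\max_s\|A_{I(s)}^+\|_{2\to2}$.

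We finish with the standard argument for piecewise linear maps. A segment $[y,y']\subset\operatorname{Im}(A)$ is covered by finitely many closed subsegments, its nonempty intersections with the sets $AC_s$. List their endpoints in order as $y=z^0,\dots,z^p=y'$. Any two consecutive points lie in a common $AC_s$, namely one that contains their midpoint. Therefore

$$\|\phi(y)-\phi(y')\|_2\leqslant L\sum_{l=1}^p\|z^l-z^{l-1}\|_2=L\,\|y-y'\|_2 .\qquad ■$$
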